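# Causal Structure Learning in the Presence of Latent Variables without Sparsity or Small Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

Known polynomial guarantees for constraint-based causal discovery with latent variables require a sparse graph or small separators. We show that neither is necessary. We introduce the *confounding width* of a maximal ancestral graph. It is small when every variable has few parents or few spouses and no large clique consists of variables that look alike from their ancestors. We give a sound and complete algorithm, STRATA, that learns the partial ancestral graph of any $n$-variable model of width at most $k$ with $n^{2k+O(1)}$ conditional independence tests and time. We prove that the exponent $2k$ is optimal. We also classify two kinds of graph classes as either polynomially learnable or exponentially hard. In particular, a minor-closed class of skeletons is polynomially learnable if and only if it omits some $K_{2,t}$. Finally, Erdős–Rényi systems with a fixed number of hidden variables are learnable in quasi-polynomial time, even at constant edge density.

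## 1 Introduction

Observational studies rarely measure every common cause of the variables they record. What conditional independence (CI) relations then reveal about the causal structure is summarized by a partial ancestral graph (PAG). The FCI algorithm recovers the PAG (Spirtes et al., 1995; Zhang, 2008), but it may need exponentially many CI tests.

The main improvements exploit sparsity. FCI+ uses $O(n^{2\Delta+4})$ tests on $n$ observed variables, given a bound $\Delta$ on the degree (Claassen et al., 2013). L-MARVEL is exponential in the largest size of a district together with its parents (Akbari et al., 2021).

Divide-and-conquer methods exploit separators instead. Li et al. (2026) extended the recursive decomposition of Xie and Geng (2008) to latent variables. The bound for their method, DiCoLa, is exponential in the size of its largest leaf problem. They report that the gain vanishes as density grows, and they leave dense graphs as an open direction.

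All three bounds are exponential as soon as one variable has many parents. Yet density is no obstacle without latent variables. A DAG can be learned with $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of its essential graph (Franquesa Monés et al., 2026). This raises the following question:

> *When can a PAG be learned with polynomially many CI tests, if the graph may be dense and have no small separators?*

We answer it by splitting the variables into ancestral layers. Apart from the cliques that are already hard for DAGs, the only remaining difficulty is to tell a variable's parents from its spouses. This is easy when *either* set is small. Our contributions are as follows.

- **An algorithm for dense graphs.** STRATA learns the PAG of every model of confounding width at most $k$ with $n^{2k+O(1)}$ tests and time (Theorem 4). Without selection bias, bounded width includes the bounded-parameter regime of each of the four results above. It also includes confounded graphs that admit no decomposition and need separating sets of linear size.
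- **Optimality and two dichotomies.** For fixed $k$, every algorithm needs $\Omega(n^{2k})$ tests (Theorem 5). We determine exactly which locally defined classes with bounded cliques, and which minor-closed classes of skeletons, are polynomially learnable (Corollaries 1 and 2).
- **Random structures.** An Erdős–Rényi DAG on $N$ variables, $\ell$ of them hidden, has width $O(\ell\log N)$ with high probability, for every edge probability up to $\min(1/2,1/\ell)$ (Theorem 7).

## 2 Related Work

**In the absence of latent variables.** Shiragur et al. (2024) use CI tests to grow ancestral sets. Franquesa Monés et al. (2026) develop this idea into their $n^{O(s)}$ algorithm and prove a $2^{\Omega(s)}$ lower bound, building on Zhang et al. (2024). Our layers follow the same idea. In a DAG, an ancestral set that contains a variable's parents but not the variable itself suffices to find those parents. This fails once the set contains spouses.

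**In the presence of latent variables.** RFCI gains speed by giving up completeness (Colombo et al., 2012). Local FCI permits large degrees but assumes small local separators (Chen et al., 2023). The score-based search of Hu and Evans (2024) is polynomial when degree, head size and the number of discriminating paths are all bounded.

We use several earlier ideas. Minimal separators reveal ancestors, and vertices that destroy a separation reveal non-ancestors (Claassen and Heskes, 2011; see also Meek and Sadeghi, 2026). Our closure operation is related to the separator hierarchy of FCI+ and to the removable variables of L-MARVEL. Our lower bounds hide a single independence, as do those of Akbari et al. (2021) and Zhang et al. (2024), but they use triangle-free graphs in place of cliques.

**Gap to this work.** We know of no earlier polynomial guarantee for PAG learning that allows both unbounded parent sets and unbounded separating sets.

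## 3 Preliminaries

### 3.1 Terminology

Uppercase letters denote vertices and bold letters denote sets.

**Mixed graph.** Edges are directed ($\to$) or bidirected ($\leftrightarrow$). An edge is *into* $V$ if it has an arrowhead at $V$. We write $\mathrm{Pa}(V)$ for the parents of $V$ and $\mathrm{Sp}(V)$ for its spouses, the vertices $U$ with $U\leftrightarrow V$. The ancestor set $\mathrm{An}(\cdot)$ and descendant set $\mathrm{De}(\cdot)$ include their arguments. A set $\mathbf A$ is *ancestral* if $\mathrm{An}(\mathbf A)=\mathbf A$. A *district* is a connected component under bidirected edges. A *clique* is a set of pairwise adjacent vertices. The subgraph of $\mathcal M$ induced by $\mathbf B$ is $\mathcal M[\mathbf B]$.

**M-separation.** An interior vertex of a path is a *collider* if both of its path edges are into it, and a *noncollider* otherwise. A *collider path* has no noncolliders. A path is *$\mathbf Z$-free* if none of its noncolliders lies in $\mathbf Z$. A set $\mathbf Z$ containing neither $X$ nor $Y$ *separates* them, written $X\perp Y\mid\mathbf Z$, if no $\mathbf Z$-free path between them has all its colliders in $\mathrm{An}(\mathbf Z)$.

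**Ancestral graph.** In a *maximal ancestral graph* (MAG), no edge points from a vertex into one of its ancestors, and every nonadjacent pair has a separator. MAGs with the same separations are *Markov equivalent*. The PAG records the adjacencies and edge marks shared by an equivalence class.

### 3.2 Problem Setup

The observed variables $\mathbf O$, with $n=|\mathbf O|$, come from a DAG with any number of latent variables and no selection bias. We assume the Markov and faithfulness conditions. A CI test is a call to an oracle for separation in the MAG $\mathcal M$ over $\mathbf O$.

**Goal.** We want to recover the PAG of $\mathcal M$. It suffices to find one separator for every nonadjacent pair. The FCI orientation rules then give the PAG without further tests (Zhang, 2008), in polynomial time (Claassen et al., 2013, Section 5).

## 4 Foundations of Layered Decomposition

We first define the parameter that governs our bounds. All proofs are in Appendix A.

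**Definition 1 (Tie).** A clique $\mathbf J$ is a *tie* if every vertex of $\mathrm{An}(\mathbf J)\setminus\mathbf J$ that is adjacent to some member of $\mathbf J$ has an edge into every member of $\mathbf J$. Let $s(\mathcal M)$ be the largest size of a tie.

In a DAG, a tie is a chain of covered edges in the sense of Chickering (1995).

**Definition 2 (Confounding Width).**
$$w(\mathcal M)=\max_{V\in\mathbf O}\ \min\bigl\{\,|\mathrm{Pa}(V)|,\ \ 2|\mathrm{Sp}(V)|+s(\mathcal M)\,\bigr\}.$$

**Proposition 1.** *The width is at most the maximum degree, the largest size of a district together with its parents, and the size of the largest DiCoLa leaf. For a DAG, it is also at most the size of the largest undirected clique of the essential graph.*

The width can be far smaller than all of these quantities.

**Example 1.** Take at least two ordered blocks of equal size $m\ge4$. Make each block a bidirected cycle, and make each vertex a parent of every vertex in every later block. This is a MAG, since a nonadjacent pair is separated by the earlier blocks. Every two vertices are joined by a collider path, so DiCoLa finds no decomposition. Every separator of a pair in the last block has at least $n-m$ vertices.

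A tie cannot meet two blocks, because its earlier member has a non-neighbor that is a parent of its later member. Hence $s(\mathcal M)\le2$ and $w(\mathcal M)\le6$.

We now describe what a partial solution reveals.

**Records.** A *record* stores a separator $\mathrm{Sep}(A,B)$ for some nonadjacent pairs, which we call *settled*. Each stored separator is *pruned*: deleting any one of its vertices destroys the separation. Distinct vertices that are not settled are *linked*. We put $\mathrm{Sep}(A,B)=\emptyset$ whenever $\{A,B\}$ is not a settled pair. The record is *complete* if every nonadjacent pair is settled.

**Definition 3 (Rank).** For a settled pair, let
$$\mathrm{Op}(A,B)=\{V\notin \{A,B\}\cup\mathrm{Sep}(A,B):\ A\not\perp B\mid \mathrm{Sep}(A,B)\cup\{V\}\}.$$
Number these sets $\mathrm{Op}_1,\mathrm{Op}_2,\dots$. The *rank* of $V$ is $r(V)=\sum_{j:\,V\in\mathrm{Op}_j}2^j$. Vertices of equal rank form a *layer*, and $\mathbf W(Y)=\{V:r(V)<r(Y)\}$.

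All ranks can be computed with $O(n^3)$ tests.

**Proposition 2.**

*(a) If $U\in\mathrm{An}(V)$, then $r(U)\le r(V)$. The inequality is strict if, in addition, some $\mathrm{Op}_j$ contains $V$ but not $U$. In particular, $\mathbf W(Y)$ is ancestral.*

*(b) If $A$ and $B$ both have edges into $V$ and $r(A)=r(V)$, then $\{A,B\}$ is not settled.*

For the analysis only, fix a topological order $\prec$ of $\mathcal M$ along which rank is nondecreasing. Call $Y$ *ready* if every nonadjacent pair of vertices strictly before $Y$ is settled. If $Y$ is ready, then "linked" means "adjacent" inside $\mathbf W(Y)$.

The next two theorems locate the parents of a ready vertex.

**Theorem 1.** *Let $Y$ be ready. There are sets $\mathbf J,\mathbf E\subseteq\mathrm{An}(Y)\setminus\{Y\}$ such that $|\mathbf J|\le s(\mathcal M)$, the set $\mathbf E$ is empty or a stored separator, and*
$$\mathrm{Pa}(Y)\setminus\mathbf W(Y)\subseteq\mathbf J\cup\mathbf E.$$

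So the parents in $Y$'s own layer have a short description, however many there are.

The other parents lie in $\mathbf W(Y)$. We cannot condition on all of $\mathbf W(Y)$, because spouses of $Y$ and their descendants open paths into $Y$. The following procedure is designed to remove them.

**Procedure EXCLUDE.** The input is $Y$, a set $\mathbf S\subseteq\mathbf W(Y)$, and a vertex $P_T$ for each $T\in\mathbf S$. Mark ordered pairs of linked vertices of $\mathbf W(Y)$ by applying two rules exhaustively.

- *Rule 1.* For $T\in\mathbf S$, mark $(T,V)$ if (a) $T\in\mathrm{Sep}(V,Y)$, or (b) $T\in\mathrm{Sep}(V,P_T)$, or (c) $r(V)>r(P_T)$.
- *Rule 2.* If $(U,V)$ is marked and $V\in\mathrm{Sep}(U,V')$, mark $(V,V')$.

Return the set $\mathbf F$ consisting of $\mathbf S$ and the second entries of all marked pairs.

**Theorem 2.** *Let $Y$ be ready, write $\mathbf W=\mathbf W(Y)$, and assume:*

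*(H) The pair $\{V,Y\}$ is settled for every $V\in\mathbf W\setminus\mathrm{An}(Y)$ that has no spouse in $\mathrm{An}(Y)$.*

*Let $\mathbf S=\mathrm{Sp}(Y)\cap\mathbf W$. For $T\in\mathbf S$, let $P_T$ have the largest rank among $T$ and the neighbors of $T$ in $\mathrm{An}(Y)\cap\mathbf W$. Then the output of EXCLUDE satisfies*
$$\mathrm{De}(\mathbf S)\cap\mathbf W\ \subseteq\ \mathbf F\ \subseteq\ \mathbf W\setminus\mathrm{An}(Y).$$

The record need not determine the descendants of a spouse. Theorem 2 shows that one extra vertex per spouse is nevertheless enough to remove all of them while keeping every ancestor of $Y$.

It remains to turn parent sets into separators. In a MAG, $\mathrm{Pa}(X)\cup\mathrm{Pa}(Y)$ need not separate a nonadjacent pair $X,Y$.

**Definition 4 (Closure).** A vertex $V$ is *supported* in $\mathbf B$ if $V\in\mathrm{Sep}(A,A')$ for some $A,A'\in\mathbf B$. To compute $\mathrm{Cl}(\mathbf R)$, start from $\mathbf B=\mathbf O$ and delete unsupported vertices outside $\mathbf R$, one at a time, until none remains.

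**Theorem 3.** *Let $X,Y$ be nonadjacent, with neither an ancestor of the other. Suppose every other nonadjacent pair in $\mathrm{An}(X,Y)$ is settled. Then $X$ and $Y$ are separated by*
$$\mathrm{Cl}\bigl(\{X,Y\}\cup\mathrm{Pa}(X)\cup\mathrm{Pa}(Y)\bigr)\setminus\{X,Y\}.$$

Together, Theorems 1–3 show that an incomplete record can always be extended by a separator with a short description. The separator itself may be large.

## 5 Implementation of Layered Decomposition

### 5.1 Identifying Candidate Parent Sets

The learner does not know the objects named in Theorems 1 and 2, so it tries all of them.

**Algorithm 1: LISTPARENTS$(Y,k)$**

1. Let $\mathcal L(Y)$ contain all subsets of $\mathbf O\setminus\{Y\}$ of size at most $k$.
2. Range over all $\mathbf J\subseteq\mathbf O\setminus\{Y\}$ and $\mathbf S\subseteq\mathbf W(Y)$ with $|\mathbf J|+2|\mathbf S|\le k$, all choices of $(P_T)_{T\in\mathbf S}$, and all $\mathbf E$ that are empty or stored separators. For each choice:
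   - compute $\mathbf F$ by EXCLUDE;
   - put $\mathbf Z=\bigl((\mathbf W(Y)\setminus\mathbf F)\cup\mathbf J\cup\mathbf E\bigr)\setminus\{Y\}$;
   - add the set $\{V\in\mathbf Z:\ V\not\perp Y\mid\mathbf Z\setminus\{V\}\}$ to $\mathcal L(Y)$.
3. Return $\mathcal L(Y)$.

**Proposition 3.** *If $w(\mathcal M)\le k$, and $Y$ is ready and satisfies (H), then $\mathrm{Pa}(Y)\in\mathcal L(Y)$.*

### 5.2 The STRATA Framework

**Algorithm 2: STRATA$(\mathbf O,k)$**

1. Start with the empty record.
2. Compute all ranks and all lists $\mathcal L(Y)$.
3. For every ordered linked pair $(X,Y)$, every $\mathbf P\in\mathcal L(X)$ and every $\mathbf Q\in\mathcal L(Y)$, test whether $X$ and $Y$ are separated by either of
$$\mathbf P\setminus\{Y\},\qquad \mathrm{Cl}(\{X,Y\}\cup\mathbf P\cup\mathbf Q)\setminus\{X,Y\}.$$
4. If a separator was found, prune it, store it, and return to Step 2.
5. Otherwise, apply the FCI orientation rules to the graph of linked pairs and return the result.

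**Theorem 4 (Soundness and Completeness).** *For every $\mathcal M$ and $k$, STRATA removes only edges absent from $\mathcal M$, makes $O(n^{2k+10})$ CI tests, and runs in time $n^{2k+O(1)}$. If $w(\mathcal M)\le k$, it returns the PAG of $\mathcal M$.*

Equivalent MAGs have the same oracle, so it is enough that one MAG in the equivalence class has width at most $k$.

**Complexity Analysis.** We may assume $k<n$. When $|\mathbf S|=b$, there are at most $n^{2b}$ choices of $\mathbf S$ and $(P_T)$, at most $n^{k-2b}$ choices of $\mathbf J$, and at most $n^2$ choices of $\mathbf E$. Each list therefore has $O(n^{k+3})$ entries and costs $O(n^{k+4})$ tests. Step 3 makes $O(n^{2k+8})$ tests, and pruning makes $O(n^2)$. Every round except the last settles a pair, so there are at most $n^2$ rounds. EXCLUDE, the closure and the orientation rules take polynomial time independent of $k$.

## 6 Optimality and Applications

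### 6.1 Lower Bounds

**Theorem 5.** *Allow randomization and tests between sets of variables. An algorithm that returns the correct PAG with probability at least $2/3$ on every MAG of a class needs at least $\frac23m-1$ tests in the worst case, where:*

*(a) $m=\binom{n-2}{2k}$ for MAGs of width at most $k$;*

*(b) $m=\binom{n-2}{b}$ for triangle-free MAGs with at most $b$ spouses per vertex, $b\ge2$;*

*(c) $m=2^{n-2}$ for MAGs with skeleton $K_{2,n-2}$.*

*Moreover, for $n\ge4$ there is a DAG of width at most $2$ on which every deterministic algorithm that is correct for all MAGs makes at least $2^{n-2}$ tests.*

By part (a), STRATA is optimal for each fixed $k$ up to a polynomial factor whose degree does not depend on $k$. The last statement shows that a promised bound such as $k$ is unavoidable.

### 6.2 Two Dichotomies

The *family* of a vertex is the subgraph induced by the vertex, its parents and its spouses, rooted at the vertex. Take a set of rooted graphs closed under isomorphism, deletion of non-root vertices, and deletion of edges between non-root vertices. We call the class of all MAGs whose families lie in that set *local*.

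**Corollary 1.** *Consider a local class with bounded clique size. If $\min\{|\mathrm{Pa}(V)|,|\mathrm{Sp}(V)|\}$ is bounded over its vertices, the class is learnable in polynomial time. Otherwise it requires $\Omega(2^n)$ tests.*

Global restrictions can make graphs of large width tractable, and the same layers handle this. For an ordered nonadjacent pair $(X,Y)$, a *cut* is a set $\mathbf T\subseteq\mathbf O\setminus\mathrm{An}(X,Y)$ such that $\mathrm{De}(\mathbf T)$ meets every collider path from $X$ to $Y$ whose last edge is bidirected.

**Theorem 6.** *Suppose all cliques of $\mathcal M$ have size at most $k$ and every ordered nonadjacent pair has a cut of size at most $k$. Given $k$, the PAG can be learned with $n^{O(k^2)}$ tests and time.*

A *head* is a set $\mathbf H$ that lies in one district of $\mathcal M[\mathrm{An}(\mathbf H)]$ and has no member that is a proper ancestor of another (see Hu and Evans, 2024).

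**Corollary 2.**

*(a) Let $\mathcal G$ be a minor-closed class of undirected graphs. If $\mathcal G$ omits some $K_{2,t}$, the MAGs with skeleton in $\mathcal G$ are learnable in polynomial time. Otherwise they require $\Omega(2^n)$ tests.*

*(b) MAGs with bounded clique size and bounded head size are learnable in polynomial time.*

Thus outerplanar skeletons are tractable, while skeletons of treewidth two are not. DAGs of bounded treewidth are tractable, so this hardness is caused by the latent variables.

### 6.3 Random Structures

Consider a DAG on $1,\dots,N$ in which each edge $i\to j$ with $i<j$ is present independently with probability $p$. Hide $\ell\ge1$ variables, chosen independently of the edges.

**Theorem 7.** *If $0<p\le\min(1/2,1/\ell)$, then $w(\mathcal M)=O(\ell\log N)$ with probability $1-O(1/N)$. The constants are absolute. With the same probability, STRATA therefore learns the PAG with $N^{O(\ell\log N)}$ tests and time.*

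The bound does not depend on $p$. For fixed $\ell$, the last observed vertex has about $pN$ parents or more, so the guarantees for FCI+, L-MARVEL and DiCoLa are exponential in $pN$. Higher density confounds more pairs. It also makes most of them ancestrally related, and such pairs are not spouses.

## 7 Conclusions and Discussions

Causal discovery with latent variables can take polynomial time on dense graphs with no useful separators. For width $k$, the optimal number of tests has exponent $2k+O(1)$.

Our results concern exact CI oracles, and we have not evaluated STRATA on finite samples. Its conditioning sets can be large, which Example 1 shows to be unavoidable. On sparse or decomposable graphs, L-MARVEL and DiCoLa have smaller bounds and need no input $k$.

Three questions remain open. The first is whether the coefficient $2$ of $|\mathrm{Sp}(V)|$ in Definition 2 can be lowered; Theorem 5(b) shows that the spouse term cannot be dropped. The second is the extension to selection bias. The third is a dichotomy for classes closed only under topological minors.

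## Appendix A: Proofs

### A.1 Preliminary Lemmas

We use three results of Richardson and Spirtes (2002).

- **Lemma 3.13.** A path that m-connects $X$ and $Y$ given $\mathbf Z$ lies in $\mathrm{An}(\{X,Y\}\cup\mathbf Z)$.
- **Theorem 3.18.** Form the undirected graph on $\mathrm{An}(\{X,Y\}\cup\mathbf Z)$ that joins the endpoints of every collider path inside that set. Then $X\perp Y\mid\mathbf Z$ if and only if $\mathbf Z$ meets every $X$–$Y$ path of this graph.
- **Theorem 4.18.** The marginal MAG on $\mathbf B$ joins two vertices when no subset of $\mathbf B$ separates them. It puts a tail at an endpoint exactly when that endpoint is an ancestor of the other. Its separations are those of the original graph among $\mathbf B$.

**Lemma 1.**

*(a) $X\not\perp Y\mid\mathbf Z$ if and only if some $\mathbf Z$-free path between them lies in $\mathrm{An}(\{X,Y\}\cup\mathbf Z)$.*

*(b) If $X,Y$ are nonadjacent, no collider path between them lies in $\mathrm{An}(X,Y)$, and $\mathrm{An}(X,Y)\setminus\{X,Y\}$ separates them.*

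*(c) Let $X,Y\notin\mathbf Z$ and $\mathrm{Pa}(Y)\subseteq\mathbf Z$. If $\mathrm{An}(\{X,Y\}\cup\mathbf Z)$ contains no child or spouse of $Y$, then $X\perp Y\mid\mathbf Z$.*

*(d) If every nonadjacent pair in $\mathbf B$ has a separator inside $\mathbf B$, then $\mathcal M$ and $\mathcal M[\mathbf B]$ have the same separations among $\mathbf B$.*

*(e) A vertex that is both an ancestor and a descendant of a tie belongs to the tie.*

*Proof.* (a) One direction is Lemma 3.13. Conversely, the endpoints and noncolliders of such a path form a path that avoids $\mathbf Z$ in the graph of Theorem 3.18.

(b) A collider path is $\mathbf Z$-free for every $\mathbf Z$, so the first claim follows from (a) and maximality. The second follows from the first and (a).

(c) Any path from $X$ to $Y$ in that set enters $Y$ from a parent. That parent is a noncollider in $\mathbf Z$.

(d) The marginal MAG on $\mathbf B$ has the adjacencies and marks of $\mathcal M[\mathbf B]$.

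(e) Otherwise, follow a directed path from the vertex to the tie and stop just before entering it. The vertex reached has an edge into every member, including a member that is its ancestor. This is impossible. ∎

**Lemma 2.** *Let $\{A,B\}$ be settled.*

*(a) $\mathrm{Sep}(A,B)\subseteq\mathrm{An}(A,B)$.*

*(b) $\mathrm{Op}(A,B)$ is disjoint from $\mathrm{An}(A,B)$ and is closed under taking descendants.*

*(c) Let $V$ be adjacent to both $A$ and $B$. If $V$ is a noncollider on $\langle A,V,B\rangle$, then $V\in\mathrm{Sep}(A,B)$. If it is a collider, then $V\in\mathrm{Op}(A,B)$ and $V\notin\mathrm{Sep}(A,B)$.*

*Proof.* Write $\mathbf Z=\mathrm{Sep}(A,B)$. We use Lemma 1(a) throughout.

(a) Otherwise choose $V\in\mathbf Z\setminus\mathrm{An}(A,B)$ with no proper descendant in $\mathbf Z$, and put $\mathbf Z'=\mathbf Z\setminus\{V\}$. Since $\mathbf Z$ is pruned, a $\mathbf Z'$-free path joins $A$ and $B$ inside $\mathrm{An}(\{A,B\}\cup\mathbf Z')$. This path avoids $V$, so it is $\mathbf Z$-free, a contradiction.

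(b) Adding an ancestor of $\{A,B\}$ to $\mathbf Z$ leaves the relevant ancestral set unchanged and creates no free path. This gives disjointness.

Now let $V\in\mathrm{Op}(A,B)$, witnessed by a $(\mathbf Z\cup\{V\})$-free path in $\mathrm{An}(A,B,V)$. A proper descendant $V'$ of $V$ lies outside $\mathrm{An}(A,B,V)$, so it is neither on the path nor in $\mathbf Z$. The same path is therefore $(\mathbf Z\cup\{V'\})$-free and lies in $\mathrm{An}(A,B,V')$.

(c) Apply Lemma 1(a) to the path $\langle A,V,B\rangle$. ∎

**Lemma 3.** *If the record is incomplete, there is an unsettled nonadjacent pair $X\prec Y$ such that $Y$ is ready and one of the following holds:*

*(i) $X\in\mathrm{An}(Y)$;*

*(ii) $X\notin\mathrm{An}(Y)$, and every other nonadjacent pair in $\mathrm{An}(X,Y)$ is settled.*

*Proof.* Let $Y$ be the first vertex that forms an unsettled nonadjacent pair with an earlier vertex. Then $Y$ is ready. If one of these earlier vertices is an ancestor of $Y$, take it as $X$. Otherwise take the earliest one. In that case no ancestor of $Y$ and no proper ancestor of $X$ forms such a pair with $Y$, which gives (ii). ∎

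### A.2 Proof of Propositions 1 and 2

*Proof of Proposition 1.* The width is at most $\max_V|\mathrm{Pa}(V)|$, which gives the first two bounds.

DiCoLa splits a set into $\mathbf A\cup\mathbf C$ and $\mathbf B\cup\mathbf C$, where $\mathbf A\perp\mathbf B\mid\mathbf C$. Suppose the set contains $\{V\}\cup\mathrm{Pa}(V)$ and that this subset meets both $\mathbf A$ and $\mathbf B$. No edge joins $\mathbf A$ to $\mathbf B$, so $V\in\mathbf C$. Then $V$ is an open collider between them, a contradiction. Hence $\{V\}\cup\mathrm{Pa}(V)$ lies in one leaf.

For a DAG, $w(\mathcal M)\le s(\mathcal M)$. Reorient the edges within a tie according to any linear order. By Lemma 1(e), this creates no cycle. No edge within the tie belongs to a v-structure before or after the change, because a parent of one member is adjacent to all the others. The two DAGs are therefore equivalent, and the tie is an undirected clique of the essential graph. ∎

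*Proof of Proposition 2.* Part (a) holds because each $\mathrm{Op}_j$ is closed under descendants. For (b), if the pair were settled, Lemma 2 would put $V$ in $\mathrm{Op}(A,B)$ and $A$ outside it. But vertices of equal rank belong to the same sets $\mathrm{Op}_j$. ∎

We will use Proposition 2(b) in the following form.

> **(U)** If distinct vertices $A,B$ precede a ready vertex, both have edges into $V$, and $r(A)=r(V)$, then $A$ and $B$ are adjacent.

### A.3 Proof of Theorem 1

Let $\mathbf C=\mathrm{Pa}(Y)\setminus\mathbf W(Y)$, which we may assume is nonempty. Its members have rank $r(Y)$, so $\mathbf C$ is a clique by (U). Put $\mathbf A=\mathrm{An}(\mathbf C)\subseteq\mathrm{An}(Y)\setminus\{Y\}$. Let $P$ be the last vertex of $\mathbf C$, and hence of $\mathbf A$.

Let $\mathbf N$ consist of $P$ and its neighbors in $\mathbf A$. Let $\mathbf K$ consist of the members of $\mathbf N$ of rank $r(Y)$, so that $\mathbf C\subseteq\mathbf K$. All edges from $\mathbf A$ to $P$ are into $P$. By (U), each member of $\mathbf K$ is therefore adjacent to every other member of $\mathbf N$.

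Call a member of $\mathbf K$ *exposed* if it has a neighbor in $\mathbf A\setminus\mathbf N$. The vertex $P$ is not exposed. Let $C^*$ be the last exposed vertex, and let $\mathbf J$ consist of the members of $\mathbf K$ after $C^*$. If no vertex is exposed, let $\mathbf J=\mathbf K$.

**The clique $\mathbf J$ is a tie.** Let $U\in\mathrm{An}(\mathbf J)\setminus\mathbf J$ be adjacent to a member of $\mathbf J$. That member is not exposed, so $U\in\mathbf N$ and $U$ is adjacent to all of $\mathbf J$. If $U$ were a child of a member, it would have rank $r(Y)$ and come after that member, so it would lie in $\mathbf J$. Hence all these edges point into $\mathbf J$.

If no vertex is exposed, take $\mathbf E=\emptyset$. Otherwise let $D\in\mathbf A\setminus\mathbf N$ be a neighbor of $C^*$.

**The edge from $D$ is into $C^*$.** Suppose $C^*\to D$. Follow a directed path from $D$ to $\mathbf C$. Its first vertex in $\mathbf N$ has rank $r(Y)$, is exposed, and comes after $C^*$. This contradicts the choice of $C^*$.

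**One separator covers $\mathbf K\setminus\mathbf J$.** Every member of $\mathbf K$ before $C^*$ has an edge into $C^*$, so it is adjacent to $D$ by (U). Thus every $C\in\mathbf K\setminus\mathbf J$ is a common neighbor of the nonadjacent, settled pair $\{D,P\}$. Since $r(P)=r(C)$, (U) shows that $C$ is a noncollider between them. By Lemma 2(c), $C\in\mathrm{Sep}(D,P)$.

Take $\mathbf E=\mathrm{Sep}(D,P)$, which lies in $\mathbf A$ by Lemma 2(a). ∎

### A.4 Proof of Theorem 2

No member of $\mathbf S$ is an ancestor of $Y$, and hence neither is any descendant of $\mathbf S$.

**The set $\mathbf F$ avoids $\mathrm{An}(Y)$.** We show by induction that for each marked pair $(U,V)$, the edge is into $V$ and $V\notin\mathrm{An}(Y)$.

- In Rule 1(a), $T$ is a noncollider on $\langle Y,T,V\rangle$ by Lemma 2(c). Since $Y\leftrightarrow T$, we get $T\to V$.
- In Rule 1(b), $P_T\ne T$ because $T$ and $V$ are linked. So $P_T$ is a neighbor of $T$ in $\mathrm{An}(Y)$, and its edge is into $T$. Again $T\to V$.
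- In Rule 1(c), $r(V)>r(T)$, so the edge is into $V$. The choice of $P_T$ gives $V\notin\mathrm{An}(Y)$.
- In Rule 2, $V$ is a noncollider on $\langle U,V,V'\rangle$, so $V\to V'$.

**Every child $V\in\mathbf W\setminus\mathbf S$ of a vertex $T\in\mathbf S$ gives a marked pair $(T,V)$.** Such a $V$ is not an ancestor or a spouse of $Y$. By rank it is not a child of $Y$. So $V$ and $Y$ are nonadjacent.

If $V$ has no spouse in $\mathrm{An}(Y)$, then (H) and Lemma 2(c) show that Rule 1(a) applies. Otherwise we use the following fact.

> $(\ast)$ No spouse $A$ of $V$ in $\mathrm{An}(Y)$ is adjacent to $T$.

Indeed, $A\to T$ would make $A$ an ancestor of its spouse $V$. The edge $T\to A$ would put $T$ in $\mathrm{An}(Y)$. The edge $A\leftrightarrow T$ would give the collider path $V\leftrightarrow A\leftrightarrow T\leftrightarrow Y$ inside $\mathrm{An}(V,Y)$, contradicting Lemma 1(b).

Fix such a spouse $A$. Both $A$ and $T$ precede $Y$, so $\{A,T\}$ is settled and $V\in\mathrm{Op}(A,T)$.

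Write $P=P_T$, and note that $P\ne V$. If $P$ is not adjacent to $V$, then Rule 1(b) applies. Suppose they are adjacent. Then $P\to V$. This is clear if $P=T$. Otherwise $P\in\mathrm{An}(Y)$, which excludes $V\to P$, and $(\ast)$ excludes $V\leftrightarrow P$.

By Proposition 2(a), Rule 1(c) now applies provided that some $\mathrm{Op}_j$ contains $V$ but not $P$.

*Case 1: $P\in\mathrm{An}(A,T)$.* The set $\mathrm{Op}(A,T)$ has this property.

*Case 2: $P\notin\mathrm{An}(A,T)$.* Then $P\leftrightarrow T$ and $P\in\mathrm{An}(Y)$. We claim that $A$ and $P$ are nonadjacent. The edge $P\to A$ is excluded by the case assumption. The edge $A\to P$ would make $A$ an ancestor of its spouse $V$. The edge $A\leftrightarrow P$ would give the collider path
$$V\leftrightarrow A\leftrightarrow P\leftrightarrow T\leftrightarrow Y$$
inside $\mathrm{An}(V,Y)$. So $\{A,P\}$ is settled, and $\mathrm{Op}(A,P)$ contains $V$ but not $P$.

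**The set $\mathbf F$ contains $\mathrm{De}(\mathbf S)\cap\mathbf W$.** Take a shortest directed path from $\mathbf S$ to a descendant in $\mathbf W\setminus\mathbf S$. It lies in $\mathbf W$, and its first edge is marked by the previous step. Vertices two steps apart on it are nonadjacent, since an edge between them would be a directed shortcut. By Lemma 2(c), Rule 2 marks each later edge. ∎

### A.5 Proof of Theorem 3

Put $\mathbf R=\{X,Y\}\cup\mathrm{Pa}(X)\cup\mathrm{Pa}(Y)$ and $\mathbf A=\mathrm{An}(X,Y)$.

Consider the supersets of $\mathbf R$ in which every vertex outside $\mathbf R$ is supported. Their union is again such a set. The deletion process never removes a member of this union, so it ends exactly there from any starting set that contains the union. In particular, the union is $\mathrm{Cl}(\mathbf R)$.

By Lemma 2(a), each vertex of $\mathrm{Cl}(\mathbf R)\setminus\mathbf R$ has a proper descendant in $\mathrm{Cl}(\mathbf R)$. Acyclicity gives $\mathrm{Cl}(\mathbf R)\subseteq\mathbf A$. We may therefore run the deletion process from $\mathbf B=\mathbf A$.

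We maintain two invariants:

1. The stored separator of every settled pair in $\mathbf B$ lies in $\mathbf B$.
2. The set $\mathbf B\setminus\{X,Y\}$ separates $X$ and $Y$.

They hold initially by Lemmas 2(a) and 1(b). Deleting an unsupported vertex $V\notin\mathbf R$ preserves the first. Suppose it destroys the second.

Lemma 1(d) applies to $\mathbf B$. So $\mathcal M[\mathbf B]$ contains a path from $X$ to $Y$ with no noncollider other than $V$. By Lemma 1(b), $V$ does occur on it as a noncollider. Neither $X$ nor $Y$ has a child in $\mathbf A$. The path therefore has the form
$$\langle X=C_m,\dots,C_0,\ V,\ D_0,\dots,D_l=Y\rangle,$$
where the two edges at $V$ are into $C_0$ and $D_0$, and all other edges are bidirected.

> $(\dagger)$ If $(i,j)\ne(m,l)$ and the subpath from $C_i$ to $D_j$ lies in $\mathrm{An}(C_i,D_j)$, then a directed edge joins $C_i$ and $D_j$.

To see this, suppose first that they are nonadjacent. Then they are settled, and their separator omits the unsupported vertex $V$. The subpath contradicts Lemma 1(a). If instead $C_i\leftrightarrow D_j$, we obtain a collider path from $X$ to $Y$ in $\mathbf A$, contradicting Lemma 1(b).

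The vertex $V$ is a parent of $C_0$ or $D_0$, but not of $X$ or $Y$. So $(\dagger)$ applies to $(0,0)$, and by symmetry we may assume $C_0\to D_0$. Then $V\in\mathrm{An}(D_0)$, so $V\to D_0$ and hence $l>0$.

Suppose $C_0,\dots,C_i$ are parents of $D_0$ and $i<m$. Then $(\dagger)$ applies to $(i+1,0)$. The edge $D_0\to C_{i+1}$ would make $C_i$ an ancestor of its spouse, so $C_{i+1}\to D_0$. By induction $X\to D_0$, although $X$ has no child in $\mathbf A$. This contradiction proves the second invariant and the theorem. ∎

### A.6 Proof of Proposition 3 and Theorem 4

*Proof of Proposition 3.* If $|\mathrm{Pa}(Y)|\le k$, Step 1 lists the parent set. Otherwise $2|\mathrm{Sp}(Y)|+s(\mathcal M)\le k$, so Step 2 tries the choices in Theorems 1 and 2.

For these choices, $\mathrm{Pa}(Y)\subseteq\mathbf Z$. Moreover, $\mathrm{An}(\mathbf Z\cup\{Y\})$ lies in the ancestral set
$$\bigl(\mathbf W(Y)\setminus\mathrm{De}(\mathbf S)\bigr)\cup\mathrm{An}(Y),$$
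which contains no child or spouse of $Y$. By Lemma 1(c), every non-parent $V\in\mathbf Z$ is separated from $Y$ by $\mathbf Z\setminus\{V\}$. Parents cannot be separated from $Y$. The listed set is therefore $\mathrm{Pa}(Y)$. ∎

*Proof of Theorem 4.* A pair is settled only after a separator has been found, and the cost was bounded in Section 5.2. It remains to show that the final record is complete when $w(\mathcal M)\le k$.

In the last round, no test in Step 3 finds a separation. Suppose the record is incomplete, and take $X\prec Y$ from Lemma 3.

**Earlier vertices.** Every $V\prec Y$ is ready. The pairs that (H) requires for $V$ are nonadjacent and precede $Y$, so they are settled. Proposition 3 gives $\mathrm{Pa}(V)\in\mathcal L(V)$.

**The vertex $Y$.** Let $V\in\mathbf W(Y)\setminus\mathrm{An}(Y)$ have no spouse in $\mathrm{An}(Y)$. Then $Y\notin\mathrm{Pa}(V)$, and $\mathrm{An}(V,Y)$ contains no child or spouse of $V$. By Lemma 1(c), $\mathrm{Pa}(V)$ separates $V$ and $Y$. If the pair were linked, Step 3 would have found this separator. So $Y$ satisfies (H), and $\mathrm{Pa}(Y)\in\mathcal L(Y)$.

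**The pair $\{X,Y\}$.** In case (i) of Lemma 3, $\mathrm{Pa}(Y)$ separates the pair by Lemma 1(c). In case (ii), the set in Theorem 3 separates it. Step 3 tests both sets, a contradiction. ∎

### A.7 Proof of Theorem 5 and Corollary 1

*Proof of Theorem 5.* Write $\mathbf O=\{X,Y\}\cup\mathbf U$ with $|\mathbf U|=n-2$. For $\mathbf P,\mathbf Q\subseteq\mathbf U$, define $\mathcal M(\mathbf P,\mathbf Q)$ by giving each $U\in\mathbf U$ two edges:

- $U\to X$ if $U\in\mathbf P$, and $U\leftrightarrow X$ otherwise;
- $U\to Y$ if $U\in\mathbf Q$, and $U\leftrightarrow Y$ otherwise.

The graph is ancestral and has skeleton $K_{2,n-2}$. The vertices $X$ and $Y$ are childless, and they are colliders on every path through them. So for distinct $U,U'\in\mathbf U$,
$$U\perp U'\mid\mathbf Z\iff X,Y\notin\mathbf Z.$$
Every path from $X$ to $Y$ has one interior vertex. That vertex is a noncollider if it lies in $\mathbf P\cup\mathbf Q$, and a childless collider otherwise. So
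$$X\perp Y\mid\mathbf Z\iff\mathbf Z=\mathbf P\cup\mathbf Q.$$
In particular, the graph is a MAG. It arises from the DAG that replaces each bidirected edge by a latent common parent.

Let $\mathcal M_0$ be the DAG $\mathcal M(\mathbf U,\mathbf U)$ with the extra edge $X\to Y$. It satisfies the first equivalence and has no separator for $X,Y$. Two sets are separated exactly when all pairs between them are. Hence a test distinguishes $\mathcal M(\mathbf P,\mathbf Q)$ from $\mathcal M_0$ only if its conditioning set equals $\mathbf P\cup\mathbf Q$.

Take $m$ of these graphs with distinct unions $\mathbf P\cup\mathbf Q$, and hence distinct PAGs. Consider an algorithm that makes at most $q$ tests on each. Fix its random bits and run it for at most $q$ tests against $\mathcal M_0$. All but at most $q$ of the $m$ graphs give the same answers, and the common output is correct for at most one of them. Averaging over the random bits gives $(q+1)/m\ge2/3$.

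For (a), take disjoint $\mathbf P,\mathbf Q$ of size $k$, one choice for each union. For (b), take $\mathbf P=\mathbf Q$ of size $n-2-b$. For (c), take all $\mathbf P=\mathbf Q$.

Finally, for $n\ge4$ no triangle $\{U,X,Y\}$ of $\mathcal M_0$ is a tie, so $w(\mathcal M_0)\le2$. On $\mathcal M_0$, an always-correct deterministic algorithm must use every $\mathbf P\subseteq\mathbf U$ as a conditioning set. Otherwise it cannot rule out $\mathcal M(\mathbf P,\mathbf P)$. ∎

*Proof of Corollary 1.* If the minimum is at most $c$ and cliques have size at most $\omega$, the width is at most $2c+\omega$. Theorem 4 applies.

Otherwise, deleting vertices and edges shows that every rooted star of parents and spouses is an allowed family. The class then contains every $\mathcal M(\mathbf P,\mathbf Q)$, and the proof of Theorem 5(c) applies. ∎

### A.8 Proof of Theorem 6 and Corollary 2

*Proof of Theorem 6.* We keep the loop of Algorithm 2 and change the sets it tests. It suffices to show that any incomplete record can be extended by a separator computable from the record, the ranks and $O(k^2)$ guessed vertices.

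Take $X\prec Y$ from Lemma 3 and a cut $\mathbf T$ for $(X,Y)$ with $|\mathbf T|\le k$. Put $\mathbf W=\mathbf W(Y)$ and
$$\mathbf Z=\bigl((\mathbf W\setminus\mathrm{De}(\mathbf T))\cup\mathrm{Pa}(X)\cup\mathrm{Pa}(Y)\bigr)\setminus\{X\}.$$

**Computing $\mathbf Z$.** By (U), the sets $\mathrm{Pa}(X)\setminus\mathbf W$ and $\mathrm{Pa}(Y)\setminus\mathbf W$ are cliques. We guess them. Only members of $\mathbf T\cap\mathbf W$ have descendants in $\mathbf W$. We guess each such $T$, together with a maximal clique $\mathbf I$, possibly empty, among the vertices of $\mathbf W$ that have an edge into $T$.

Let $V\in\mathbf W\setminus\mathbf I$ be a neighbor of $T$. By Lemma 2(c) and the maximality of $\mathbf I$, it is a child of $T$ if and only if $T\in\mathrm{Sep}(U,V)$ for every $U\in\mathbf I$ not adjacent to $V$. Mark $(T,V)$ for these children and apply Rule 2. As in Appendix A.4, this marks only directed edges and follows every shortest directed path from $T$ inside $\mathbf W$. It therefore yields $\mathrm{De}(T)\cap\mathbf W$ exactly.

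**The set $\mathbf Z$ separates $X$ and $Y$.** The set
$$\mathbf A=(\mathbf W\setminus\mathrm{De}(\mathbf T))\cup\mathrm{An}(X,Y)$$
is ancestral, avoids $\mathrm{De}(\mathbf T)$, and has $Y$ as its last vertex. A collider path from $X$ to $Y$ inside $\mathbf A$ would end in a bidirected edge, so there is none.

Suppose $\mathbf Z$ does not separate the pair. Take a shortest $\mathbf Z$-free path from $X$ to $Y$ in $\mathbf A$. It has a noncollider. Follow directed edges away from that noncollider along the path for as long as possible. The last such edge is $V\to C$, where $V$ is a noncollider and $C$ is a collider or an endpoint.

Since $V\notin\mathbf Z$, the vertex $C$ is not an endpoint and $V\notin\mathbf W$. Thus $V$ and $C$ both lie in $\mathrm{An}(X,Y)$ and have rank $r(Y)$.

Let $B$ be the other neighbor of $C$ on the path. We claim that $\{V,B\}$ is adjacent or settled. If $B\ne Y$, this holds because $Y$ is ready. If $B=Y$, then $C\leftrightarrow Y$, so $C\in\mathrm{An}(X)\setminus\mathrm{An}(Y)$. We are then in case (ii) of Lemma 3, which gives the claim.

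By Proposition 2(b), $V$ and $B$ are adjacent. Use that edge to bypass $C$. If $B$ was a collider, it remains one, since $B\to V\to C$ is incompatible with $B\leftrightarrow C$. The shorter path is still $\mathbf Z$-free, a contradiction. ∎

*Proof of Corollary 2.* (a) If $\mathcal G$ contains every $K_{2,t}$, apply Theorem 5(c). Suppose it omits $K_{2,t}$. Then its cliques have size at most $t+1$.

Fix nonadjacent $X,Y$. Let $\Gamma$ be the undirected graph formed by all bidirected edges and all directed edges out of $X$. Its $X$–$Y$ paths are exactly the paths in the definition of a cut. By Lemma 1(b), each of them leaves $\mathrm{An}(X,Y)$.

Choose an inclusion-minimal $\mathbf T\subseteq\mathbf O\setminus\mathrm{An}(X,Y)$ that meets all these paths. Each member of $\mathbf T$ has a neighbor in the component of $X$ in $\Gamma-\mathbf T$, and a neighbor in the component of $Y$. Contracting the two components gives a $K_{2,|\mathbf T|}$ minor. So $|\mathbf T|<t$, and Theorem 6 applies.

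(b) Fix nonadjacent $X,Y$. Let $\mathbf Q$ be the district of $Y$ in $\mathcal M[\mathrm{An}(X,Y)]$. Let $\mathbf N$ consist of the spouses of $\mathbf Q$ outside $\mathrm{An}(X,Y)$. Let $\mathbf T$ consist of the members of $\mathbf N$ with no proper ancestor in $\mathbf N$.

Followed from $Y$, each path in the definition of a cut first leaves $\mathrm{An}(X,Y)$ at a vertex of $\mathbf N\subseteq\mathrm{De}(\mathbf T)$. So $\mathbf T$ is a cut.

The set $\mathbf Q\cup\mathbf T$ is connected by bidirected edges. Its members with no proper descendant in it therefore form a head, and this head contains $\mathbf T$. So $|\mathbf T|$ is bounded, and Theorem 6 applies. ∎

### A.9 Proof of Theorem 7

Put $\lambda=\ln N$, and let $\mathcal D$ be the subgraph of the random DAG induced by the observed vertices. Directed paths in $\mathcal D$ give ancestor relations in $\mathcal M$.

Call an observed vertex *tagged* if it has a hidden parent. Tags are independent of each other and of $\mathcal D$. A vertex is tagged with probability at most $\ell p$. It is untagged with probability at least $(1-p)^\ell\ge4^{-p\ell}\ge1/4$.

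An untagged vertex $V$ is separated from its other non-descendants by its DAG parents, all of which are observed. So every edge of $\mathcal M$ into $V$ is a directed edge of $\mathcal D$.

**Incomparable vertices.** Let $\mathbf I(V)$ be the set of vertices that are neither ancestors nor descendants of $V$ in $\mathcal D$. Reveal the observed vertices after $V$ in order. When $j$ descendants are known, counting $V$, the next vertex fails to be a descendant with probability $(1-p)^j$.

The number of failures is therefore dominated by a sum $G=\sum_{j=1}^{N-1}G_j$ of independent geometric variables, with means
$$\mu_j=\frac{(1-p)^j}{1-(1-p)^j}\le\frac1{jp}.$$
Hence
$$\mathbb E\,(1+p/2)^{G}=\prod_{j=1}^{N-1}\frac1{1-p\mu_j/2}\le\prod_{j=1}^{N-1}\frac{j+1}{j}=N.$$
Since $\ln(1+p/2)\ge p/3$, Markov's inequality gives $\Pr(G\ge9\lambda/p)\le N^{-2}$. The vertices before $V$ are handled symmetrically.

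**Typical events.** An *interval* is a set of consecutive observed vertices. Fix an absolute constant $c$, to be specified below. With probability $1-O(1/N)$, all of the following hold.

1. $|\mathbf I(V)|\le18\lambda/p$ for every $V$.
2. Every $\mathbf I(V)$, and every interval of length at most $c\lambda/p$, contains $O(\ell\lambda)$ tagged vertices.
3. Every interval of length $m\ge96\lambda$ contains at least $m/8$ untagged vertices.
4. Every clique of $\mathcal D$ has size at most $4\log_2N+1$.

Item 1 follows from the tail bound above. Items 2 and 3 follow from Chernoff bounds conditional on $\mathcal D$, with a union bound over $O(N^2)$ sets. Item 4 follows because the expected number of cliques of size $h$ is at most $N^h2^{-h(h-1)/2}$.

**Spouses.** Every spouse of $V$ is tagged and lies in $\mathbf I(V)$. By item 2, $|\mathrm{Sp}(V)|=O(\ell\lambda)$.

**Ties.** Let $\mathbf J$ be a tie with first vertex $U$ and last vertex $V$. Its untagged members form a clique of $\mathcal D$, so there are $O(\lambda)$ of them.

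By Lemma 1(e), every vertex of the interval from $U$ to $V$ lies in $\mathbf J\cup\mathbf I(U)\cup\mathbf I(V)$. By items 1 and 4, this interval has $O(\lambda/p)$ untagged vertices. By item 3, its length is at most $c\lambda/p$ for an absolute constant $c$. This is the constant used in item 2, which now gives $|\mathbf J|=O(\ell\lambda)$.

Thus $s(\mathcal M)$ and every $|\mathrm{Sp}(V)|$ are $O(\ell\log N)$, and so is $w(\mathcal M)$. The bound on tests and time follows from Theorem 4. ∎
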